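# Instance-Optimal Online Poisoning by Transition Mirror Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

An online poisoning attacker tampers with each of $n$ training examples with probability $p$. Known efficient attacks have guarantees that hold for all learners at once, and these can be far below what an unbounded attacker achieves against a particular learner. We determine when black-box access to the learner suffices to close this gap. Treating the attack as an optimization over transition kernels, we develop Nested Transition Mirror Ascent (NTMA). Against every learner, it comes within $\epsilon$ of the best unbounded attack. For uniform bits, $\kappa=p^2n\ge1$ and $L=\log(1/\epsilon)$, it uses $(n/\epsilon)^{O(\kappa+L/\log(2+L/\kappa))}$ queries, and it extends to all convex rectangular tampering models. A lower bound matches this exponent up to a constant when $L\ge\kappa$, and up to a logarithm otherwise. The resulting threshold is sharp. If $p=O(n^{-1/2})$, polynomial-time attackers match unbounded ones to any fixed accuracy. If $p\sqrt n\to\infty$, there are learners against which an unbounded attacker succeeds with probability $1-o(1)$, while attackers with polynomially many queries succeed with probability $o(1)$.

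## 1 Introduction

Learning algorithms are often trained on data from sources that are only partly trusted. A standard model of this threat is *$p$-tampering* (Austrin et al., 2014; Mahloujifar and Mahmoody, 2017; Mahloujifar et al., 2018). Examples arrive one at a time, and with probability $p$ an attacker who has seen the past chooses the next one from the support of the data distribution. The attacker wants the trained model to have some property, such as an error at a target point. For uniform bits, the attainable data distributions are the sources of Santha and Vazirani (1986).

The existing theory gives efficient attacks with *generic* guarantees. For example, an event of constant probability can be made more likely by $\Omega(p)$, whatever the learner. This order is the best possible for an event that depends on one example. It says little about a given learner, however: at $p=n^{-1/2}$, a majority vote can already be moved by a constant. Mahloujifar et al. (2018, Section 5) leave open what can be achieved against specific learners, and Mahloujifar and Mahmoody (2019) ask whether a learner can draw robustness from the attacker's computational limits. We study the following common form of these questions.

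> Given black-box access to a learner, can an efficient attacker do nearly as well as the best unbounded attacker does against that same learner?

To our knowledge, no polynomial-time attack with this guarantee was known at $p=n^{-1/2}$. Backward induction takes $2^n$ queries on bits.

Our starting point is the inner loop of the robust policy gradient method of Wang et al. (2024). Their *Transition Mirror Ascent* (TMA) treats the adversary's transition kernel as the decision variable and improves all of its rows simultaneously. A performance difference lemma across kernels gives global convergence, and rollouts can estimate the ascent direction. A tampering attack is such a kernel on the exponentially large tree of partial training sets. One row of an iterate can be sampled from rollouts of the previous iterate, so $T$ iterations cost about $n^{O(T)}$ queries. This is useful only if $T$ does not grow with the depth $n$ of the tree.

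Our first contribution is a convergence rate for TMA with that property. If the squared Hellinger diameters of the attacker's choice sets sum to at most $\kappa$ along every path, then the error after $T$ iterations is at most $(136\kappa/T)^{T/2}$ (Theorem 3).

Our second contribution is a black-box implementation, NTMA, that is $\epsilon$-optimal for every learner (Theorem 5). With $L=\log(1/\epsilon)$, its cost is a polynomial of degree $O(K)$, where

$$K=K(\kappa,\epsilon):=\kappa+\frac{L}{\log(2+L/\kappa)} .$$

Our third contribution is a lower bound of $n^{\Omega(\Lambda)-1}$ queries for uniform bits with $\kappa=p^2n$ (Theorem 6), where

$$\Lambda=\Lambda(\kappa,\epsilon):=\frac{\kappa+L}{\log(2+\kappa/L+L/\kappa)} .$$

We have $K=\Theta(\Lambda)$ when $L\ge\kappa$. When $L<\kappa$, the two differ by a factor $O(\log(2+\kappa/L))$, which we do not remove for bits. For polynomially large alphabets, the exponent $K$ is optimal in both ranges (Proposition 12).

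These results place the threshold for efficient instance-optimal attacks exactly at $p=\Theta(n^{-1/2})$ (Corollary 11). Hiding a secret string in the learner gives hardness only when $p\gg\sqrt{\log n/n}$, so reaching the threshold takes a different, recursive construction.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 develops the attack. Section 5 proves the lower bound and the threshold.

**Notation.** Logarithms are natural unless a base is shown. We write $\Delta(\Sigma)$ for the distributions on a finite set $\Sigma$, and $\langle q,h\rangle=\sum_y q_yh(y)$. For strings, $xy$ is concatenation, $x_{\le i}$ is a prefix and $\emptyset$ is the empty string. For a function $v$ on strings, $v(x\,\cdot)$ is the map $y\mapsto v(xy)$. The standard normal distribution function is $\Phi$.

## 2 Related Work

Austrin et al. (2014) give an efficient $p$-tampering attack on bits that raises the mean of a bounded function by $\Omega(p)$ times its variance. Mahloujifar and Mahmoody (2017) extend it to general alphabets and to learners. Mahloujifar et al. (2018) improve the bounds and also treat the resetting model of Bentov et al. (2016). Mahloujifar et al. (2019) cover multi-party learning. For attackers that choose which examples to replace, Mahloujifar and Mahmoody (2019) and Etesami et al. (2020, 2021) make concentration of measure algorithmic. Estimating conditional expectations from random continuations is central to this line of work, and the first iteration of NTMA is an attack of that kind. None of these guarantees is relative to the best attack on the given learner.

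Learner-specific attacks have been studied for structured learners (Steinhardt et al., 2017; Wang and Chaudhuri, 2018), and Zhang et al. (2020) formulate online poisoning as a Markov decision process. Garg et al. (2020) show that cryptographic hardness can help against test-time attacks.

Wang et al. (2024), building on Xiao (2022), prove that TMA contracts by a factor $1-(1-\gamma)/M$ per iteration. Here $\gamma$ is the discount factor and $M$ is a distribution mismatch coefficient. In our setting the effective horizon is $n$, so this rate would call for at least $n$ levels of nesting. With infinite step size, TMA is the policy iteration of Howard (1960). For drift-controlled diffusions, Kerimkulov et al. (2020) prove exponential convergence of policy iteration. Hutzenthaler, Kruse and Nguyen (2022) identify a square-root-factorial rate for Picard iterations of backward stochastic differential equations. We borrow exponentially weighted norms from that literature. Multilevel Picard methods give efficient algorithms for Markovian diffusion problems under regularity assumptions (Hutzenthaler, Jentzen and Kruse, 2022; Zhong, 2025), whereas our payoff is an arbitrary function of the whole sequence.

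Nested simulation appears in sparse sampling (Kearns et al., 2002), whose cost is exponential in the horizon, and in iterated rollouts (Yan et al., 2004). The closest complexity result is that of Goldberg and Chen (2018), who approximate optimal stopping with a nesting depth independent of the horizon. Our lower bound uses simulators that postpone reading a hidden bit, a device from query composition theorems (Gavinsky et al., 2019).

## 3 The Model

This section describes attacks as transition kernels and defines the quantity that governs their complexity.

### 3.1 Online Tampering Attacks

Let $\Sigma$ be a finite set of examples and $D\in\Delta(\Sigma)$ the honest distribution. The learner and the attacker's goal determine a *payoff* $f\colon\Sigma^n\to[0,1]$, such as the probability that training on $x$ produces an error at the target. A *query* at $x$ returns an independent sample in $[0,1]$ with mean $f(x)$. It corresponds to running the learner once.

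A *tampering model* assigns to each prefix $x$ with $|x|<n$ a compact convex set $\mathcal P_x\subseteq\Delta(\Sigma)$ containing $D$. It is rectangular, in that the choices at different prefixes are unrelated. The main examples are as follows.

- **$p$-tampering.** $\mathcal P_x$ consists of all $(1-p)D+pr$, where $r$ is a distribution on the support of $D$.
- **$p$-resetting.** With probability $p$, the attacker sees the next example and may have it redrawn once from $D$.
- **The bit model.** Here $\Sigma=\{-1,1\}$, and the next bit may have any mean in $[-p,p]$. This is $p$-tampering for uniform $D$. On uniform bits, $p$-resetting is the bit model with parameter $p/2$.

A kernel $q=(q_x)$ is *admissible* if $q_x\in\mathcal P_x$ for all $x$. Let $v^q(x)$ be the expected payoff when $x$ is completed according to $q$. The optimal value satisfies $v^\star=f$ on $\Sigma^n$ and

$$v^\star(x)=\max_{r\in\mathcal P_x}\langle r,v^\star(x\,\cdot)\rangle .$$

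We write $J(q)=v^q(\emptyset)$ and $J^\star=v^\star(\emptyset)$. Thus $J^\star$ is the payoff of the best unbounded attacker that knows $f$.

A *$Q$-query attack* is a randomized algorithm that makes at most $Q$ queries and, for every $f$, outputs a sequence whose law is generated by an admissible kernel. Its *shortfall* is $J^\star$ minus its expected payoff. It is *$\epsilon$-optimal* if its shortfall is at most $\epsilon$ for every $f$. Our lower bounds hold for this broad definition, and our attack runs online.

Telescoping $v^\star$ along a sequence $X$ generated by $q$ from $x$ gives

$$v^\star(x)-v^q(x)=\mathbb E_q\sum_{i=|x|}^{n-1}\Big(v^\star(X_{\le i})-\big\langle q_{X_{\le i}},v^\star(X_{\le i}\,\cdot)\big\rangle\Big).\tag{1}$$

This is the finite-horizon form of the performance difference lemma across kernels used by Wang et al. (2024).

### 3.2 Budgets and Response Rules

Define the squared Hellinger diameter

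$$\delta_x^2:=\max_{r,r'\in\mathcal P_x}\sum_y\Big(\sqrt{r_y}-\sqrt{r'_y}\Big)^2 .$$

A *clock* is a nonnegative function $\tau$ on strings of length at most $n$ with $\tau(x)-\tau(xy)\ge\delta_x^2$ for all $x,y$. The model has *budget* $\kappa$ if it comes with a known clock satisfying $\tau(\emptyset)\le\kappa$. If $\delta_x^2\le\delta^2$ everywhere, we may take $\tau(x)=\delta^2(n-|x|)$. Since $\delta_x^2\le2$, we assume $1\le\kappa\le2n$.

The sum defining $\delta_x^2$ is at most the $\ell_1$ distance and at most the $\chi^2$ divergence, and its square root obeys the triangle inequality. Hence $p$-resetting has budget $4p^2n$ for every $D$. Likewise, $p$-tampering has budget $\min\{2pn,\,4p^2n/D_{\min}\}$, where $D_{\min}$ is the least positive probability under $D$. In the bit model, $\delta_x^2=2(1-\sqrt{1-p^2})\le 2p^2$.

The attack accesses $\mathcal P_x$ through a *response rule*. Given a tolerance $\zeta$ and a function $h\colon\Sigma\to[0,1]$, the rule evaluates $h$ at most $G(\zeta)\ge1$ times and outputs a random symbol. The law of this symbol lies in $\mathcal P_x$ and maximizes $\langle\cdot,h\rangle$ over $\mathcal P_x$ up to $\zeta$.

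For $p$-tampering, the attacker inserts a maximizer of $h$ over the support, so $G\le|\Sigma|$. For $p$-resetting, it is optimal to redraw $y$ exactly when $h(y)<\langle D,h\rangle$. Replacing this threshold by an independent empirical mean loses at most the expected error of that mean. Thus $G=O(\zeta^{-2})$ for every alphabet.

## 4 Nested Transition Mirror Ascent

With the squared Euclidean divergence, the TMA update on the tree of prefixes is

$$q_{t+1,x}\in\arg\max_{r\in\mathcal P_x}\Big\{\eta_t\langle r,v^{q_t}(x\,\cdot)\rangle-\tfrac12\|r-q_{t,x}\|_2^2\Big\}.\tag{2}$$

Call an admissible kernel $q'$ *$\zeta$-greedy for $q$* if, at every prefix $x$,

$$\langle q'_x,v^q(x\,\cdot)\rangle\ge\max_{r\in\mathcal P_x}\langle r,v^q(x\,\cdot)\rangle-\zeta .$$

The penalty in (2) lies in $[0,1]$, so the update is $(1/\eta_t)$-greedy. Section 4.1 analyzes greedy updates, and Section 4.2 carries them out by sampling.

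### 4.1 Global Optimality: Exact Values

We first bound the effect of changing one row by a variance under one of the two distributions.

**Lemma 1.** *Let $r,r'\in\mathcal P_x$ and $e\colon\Sigma\to[0,W]$. If $\sigma^2$ is the variance of $e$ under $r'$, then $\langle r-r',e\rangle\le2\delta_x\sigma+\delta_x^2W$.*

*Proof.* Coordinatewise, $r-r'=2\sqrt{r'}(\sqrt r-\sqrt{r'})+(\sqrt r-\sqrt{r'})^2$. Take the inner product with $e-\langle r',e\rangle$. The first term is at most $2\delta_x\sigma$ by the Cauchy–Schwarz inequality, and the second is at most $\delta_x^2W$. ∎

The next lemma is the main step. Because an update improves every row up to $\zeta$, the old error is nearly a supermartingale under the new kernel. Its conditional variances therefore have a bounded sum, however long the sequence is. Neither lemma uses the assumption $D\in\mathcal P_x$.

**Lemma 2 (Contraction).** *Let $\beta\ge4$, $M>0$ and $W(x)=Me^{\beta\tau(x)}$. Suppose that $q$ is admissible, $v^\star-v^q\le W$ everywhere, and $q'$ is $\zeta$-greedy for $q$. Then, everywhere,*

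$$v^\star-v^{q'}\le\frac{3W}{\sqrt\beta}+2n\zeta .$$

*Proof.* Put $e=v^\star-v^q\ge0$. For $0\le z\le w$ and $w>0$, define

$$\Psi(z,w)=\frac{1}{\sqrt\beta}\Big(2w+2z-\frac{z^2}{w}\Big).$$

On this domain,

$$0\le\Psi\le\frac{3w}{\sqrt\beta},\qquad 0\le\partial_z\Psi\le1,\qquad \partial_w\Psi\ge\frac{2}{\sqrt\beta}.$$

Fix $x$ with $|x|<n$. Write $\delta=\delta_x$ and $W'=W(x)\exp(-\beta\delta^2)$. Then $e(xy)\le W(xy)\le W'$ for all $y$, and $W(x)-W'\ge\beta\delta^2W'$.

Let $\bar e$ and $\sigma^2$ be the mean and variance of $e(x\,\cdot)$ under $q'_x$. We have $\langle q'_x,v^\star(x\,\cdot)\rangle\le v^\star(x)$ and $\langle q'_x,v^q(x\,\cdot)\rangle\ge v^q(x)-\zeta$. Hence $\bar e\le e(x)+\zeta$, and

$$\begin{aligned}
\mathbb E_{y\sim q'_x}\Psi\big(e(xy),W(xy)\big)
&\le \mathbb E_{y\sim q'_x}\Psi\big(e(xy),W'\big)
=\Psi(\bar e,W')-\frac{\sigma^2}{\sqrt\beta\,W'}\\
&\le\Psi\big(\bar e,W(x)\big)-2\sqrt\beta\,\delta^2W'-\frac{\sigma^2}{\sqrt\beta\,W'}\\
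&\le\Psi\big(e(x),W(x)\big)+\zeta-2\delta\sigma-\delta^2W' .
\end{aligned}\tag{3}$$

The last line uses $\sqrt\beta\,\delta^2W'+\sigma^2/(\sqrt\beta\,W')\ge2\delta\sigma$ and $\sqrt\beta\ge1$.

Let $r\in\mathcal P_x$ attain $v^\star(x)$. By Lemma 1 and greediness,

$$\begin{aligned}
v^\star(x)-\langle q'_x,v^\star(x\,\cdot)\rangle
&=\langle r-q'_x,e(x\,\cdot)\rangle+\langle r-q'_x,v^q(x\,\cdot)\rangle\\
&\le2\delta\sigma+\delta^2W'+\zeta .
\end{aligned}\tag{4}$$

Apply (1) to $q'$. By (3) and (4), each summand is at most the expected one-step decrease of $\Psi(e,W)$ plus $2\zeta$. These decreases telescope. The bounds $0\le\Psi\le3W/\sqrt\beta$ finish the proof. ∎

We now choose geometrically increasing step sizes, as Wang et al. (2024) do.

**Theorem 3.** *Let the model have budget $\kappa$. Fix $\beta\ge25$ and $\theta=5/\sqrt\beta$. From any admissible $q_0$, the update (2) with $\eta_t\ge n\sqrt\beta\,\theta^{-t}$ satisfies $J^\star-J(q_t)\le e^{\beta\kappa}\theta^t$. In particular, for $T\ge50\kappa$ and $\beta=T/(2\kappa)$,*

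$$J^\star-J(q_T)\le\Big(\frac{136\kappa}{T}\Big)^{T/2}.$$

*Proof.* Let $W_t(x)=\theta^te^{\beta\tau(x)}$. Initially $v^\star-v^{q_0}\le1\le W_0$. Since $2n/\eta_t\le2W_t/\sqrt\beta$, Lemma 2 turns $v^\star-v^{q_t}\le W_t$ into $v^\star-v^{q_{t+1}}\le5W_t/\sqrt\beta=W_{t+1}$. For the stated $\beta$, we have $e^{\beta\kappa}\theta^T=(50e\kappa/T)^{T/2}$, and $50e<136$. ∎

The rate involves neither the horizon nor a mismatch coefficient. When $p=n^{-1/2}$, the attacker alters about $\sqrt n$ bits, yet a constant number of iterations suffices for constant accuracy.

### 4.2 Global Optimality: Sampled Values

Direct sampling would require precision of order $\theta^T$, which is too costly when $\kappa$ is large. We avoid this by freezing a row once its error bound is small. For $0<\epsilon\le1/2$, set

$$T=\lceil272K\rceil,\quad\beta=\frac T{2\kappa},\quad\theta=\frac5{\sqrt\beta},\quad a=\frac\epsilon{2T},\quad\zeta=\frac a{n\sqrt\beta},$$

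and

$$G=G(\zeta/2),\qquad N=\lceil(G+1)/\zeta^2\rceil,\qquad W_t(x)=\theta^te^{\beta\tau(x)} .$$

> **Algorithm 1: Nested Transition Mirror Ascent (NTMA)**
>
> At each prefix $x$ of the training sequence, produce the next example by $\mathrm{Next}(T,x)$. Every call uses fresh randomness.
>
> $\mathrm{Next}(0,x)$: return a sample from $D$.
>
> $\mathrm{Next}(t+1,x)$:
> 1. If $W_t(x)\le a$, return $\mathrm{Next}(t,x)$.
> 2. Otherwise, return the output of the response rule at $x$, run with tolerance $\zeta/2$ on the following function $\hat h$. When the rule first requests $\hat h(y)$, complete $xy$ independently $N$ times using $\mathrm{Next}(t,\cdot)$, query each completion, and set $\hat h(y)$ to the average answer.

Let $q_{t,x}$ be the law of $\mathrm{Next}(t,x)$. Write $v_t=v^{q_t}$, and let $F_t=\{x:|x|<n,\ W_t(x)\le a\}$ be the set of frozen prefixes.

**Lemma 4.** *Every $q_t$ is admissible. If $|x|<n$ and $x\notin F_t$, then $\langle q_{t+1,x},v_t(x\,\cdot)\rangle\ge\max_{r\in\mathcal P_x}\langle r,v_t(x\,\cdot)\rangle-\zeta$.*

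*Proof.* Frozen rows are admissible by induction. For another row, put $h=v_t(x\,\cdot)$ and imagine that all values of $\hat h$ are drawn in advance. They are independent and unbiased for $h$, with variance at most $1/(4N)$.

Given $\hat h$, the output $Y$ has a law in $\mathcal P_x$. By convexity, so does its unconditional law. Moreover,

$$\mathbb E\,\hat h(Y)\ge\mathbb E\max_{r\in\mathcal P_x}\langle r,\hat h\rangle-\zeta/2\ge\max_{r\in\mathcal P_x}\langle r,h\rangle-\zeta/2 .$$

The requested symbols and $Y$ comprise at most $G+1$ distinct symbols, each selected before its estimate is revealed. Therefore

$$\mathbb E\big(\hat h(Y)-h(Y)\big)^2\le\frac{G+1}{4N}\le\frac{\zeta^2}{4},$$

and $\mathbb E\,h(Y)\ge\mathbb E\,\hat h(Y)-\zeta/2$. ∎

**Theorem 5.** *In every model with budget $\kappa$, NTMA is $\epsilon$-optimal. It makes at most $(nG/\epsilon)^{O(K)}$ calls to $f$, to $D$ and to the response rule. The tolerance satisfies $1/\zeta=\mathrm{poly}(n/\epsilon)$.*

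The proof compares each iterate with the best attack that respects the rows frozen so far.

*Proof.* We have $\beta\ge136$, so $\theta<1$. The sets $F_t$ increase with $t$, each is closed under extending a prefix, and $F_0$ is empty.

Let $\mathcal P^t$ be the model obtained by replacing $\mathcal P_x$ with $\{q_{t,x}\}$ for $x\in F_t$. Let $\bar v_t$ be its optimal value. The clock $\tau$ remains valid for $\mathcal P^t$, and $\bar v_0=v^\star$. We prove by induction that

$$\bar v_t-v_t\le W_t\qquad\text{and}\qquad v^\star-\bar v_t\le ta .\tag{5}$$

Both claims hold at $t=0$. Suppose they hold at $t$.

By Lemma 4, $q_{t+1}$ is $\zeta$-greedy for $q_t$ in $\mathcal P^t$. Lemma 2 gives

$$\bar v_t-v_{t+1}\le\frac{3W_t+2a}{\sqrt\beta}.$$

The left side vanishes on $F_t$ and on $\Sigma^n$. Elsewhere $a<W_t$. Thus $\bar v_t-v_{t+1}\le W_{t+1}$ everywhere. The model $\mathcal P^{t+1}$ restricts $\mathcal P^t$, so $\bar v_{t+1}\le\bar v_t$. This proves the first claim at $t+1$.

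On $F_{t+1}$, we have $\bar v_{t+1}=v_{t+1}\ge\bar v_t-W_{t+1}\ge\bar v_t-a$. At all other prefixes of length less than $n$, $\bar v_t$ and $\bar v_{t+1}$ obey the same Bellman recursion, and they agree on $\Sigma^n$. Backward induction gives $\bar v_{t+1}\ge\bar v_t-a$ everywhere. This proves the second claim.

Evaluate (5) at $t=T$ and $x=\emptyset$. By Lemma 13(a) in Appendix A,

$$J^\star-J(q_T)\le Ta+(136\kappa/T)^{T/2}\le\epsilon .$$

Finally, let $C_t$ bound the number of calls made by $\mathrm{Next}(t,\cdot)$. Then $C_0=1$ and

$$C_{t+1}\le1+GN(nC_t+1)\le3GNn\,C_t .$$

The attack makes at most $n(3GNn)^T$ calls. Since $T=O(K)=O(n+L)$, we have $1/\zeta=\mathrm{poly}(n/\epsilon)$, which gives the stated bound. ∎

Theorem 5 also certifies robustness. The average payoff of $O(\epsilon^{-2})$ runs estimates $J^\star$ within $2\epsilon$ with probability $0.99$. A defender can therefore bound the success of all attacks in the model using only runs of the learner.

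## 5 Query Lower Bounds

We next show that deep nesting is unavoidable. Through Corollary 11, we work in the bit model and put $\kappa=p^2n$. Its budget is $2\kappa$, and $K(2\kappa,\epsilon)\le2K(\kappa,\epsilon)$. Theorem 5 thus gives $n^{O(K)}$ queries when $\kappa\ge1$ and $\epsilon\ge1/n$.

**Theorem 6.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $n^{-1/2}\le p\le1$ and $1/n\le\epsilon\le1/2$, then every $\epsilon$-optimal attack in the bit model makes at least $\lfloor n^{c\Lambda-1}\rfloor$ queries. This holds even for deterministic Boolean payoffs.*

The hard payoff reads its input in blocks. Each block has a hidden type and computes a score, which randomly determines the type of the next block. In a block of type 1, every score bit contributes a little, so tampering accumulates. In a block of type 0, the score has the same law but moves in rare, larger steps, and tampering has almost no effect. Distinguishing the two types requires finding the types of polynomially many successors. This cost multiplies across blocks.

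### 5.1 The Construction

In Sections 5.1–5.3, assume that $n$ exceeds a large absolute constant, $1\le\kappa\le n^{0.01}$, and $k$ is an integer with $2\le k\le n^{0.01}$. Set

$$d=\lceil n^{1/4}\rceil,\qquad m=d\big(\lfloor n/(kd)\rfloor-1\big),\qquad\ell=\lceil6\log_2n\rceil,\qquad\xi=n^{-0.1}.$$

Then $n/(2k)\le m\le n/k-d$ and $\ell\le d$. A *block* has $m+d$ bits and is divided into *groups* of $d$ bits.

A *gadget* attaches the following independent variables to the prefixes $u$ of a block:

- a fair sign $s(u)$ when $|u|<m$;
- a variable $R(u)$, distributed as a sum of $d$ fair signs, when $|u|\in\{d,2d,\dots,m\}$;
- a variable $U(u)$, uniform on $[0,1]$, when $|u|=m+d$.

For a full block $x$ and a type $b\in\{0,1\}$, define the scores and the label by

$$S^1(x)=\sum_{i=1}^ms(x_{\le i-1})\,x_i,\qquad S^0(x)=\sum_{j=1}^{m/d}R(x_{\le jd}),\qquad g^b(x)=\mathbf 1\{U(x)\le\psi(S^b(x))\},$$

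where

$$\psi(z)=\Phi\Big(\frac{z-pm/2}{\sqrt m}\Big).$$

The function $\psi$ is increasing and $1/(2\sqrt m)$-Lipschitz.

Place an independent gadget at every string consisting of fewer than $k$ full blocks. Give the empty string type 1. If a string $z$ has type $b$, give $zx$ the type $g^b(x)$, computed by the gadget at $z$. The payoff $f$ is the type after $k$ blocks. Any remaining bits are ignored.

Let $\alpha_0$ be the mean of $\psi$ at a sum of $m$ independent fair signs. Let $\alpha_1$ be the corresponding mean for signs of mean $p$, and put $\gamma=\alpha_1-\alpha_0\ge0$. With $\lambda=p^2m\ge\kappa/(2k)$, the Berry–Esseen theorem gives

$$\alpha_0=\Phi\big(-\sqrt{\lambda/8}\big)+O(m^{-1/2}),\qquad\alpha_1=\Phi\big(\sqrt{\lambda/8}\big)+O(m^{-1/2}+p^2).$$

Here we used $\mathbb E\,\Phi(Z+z)=\Phi(z/\sqrt2)$ for a standard normal $Z$. Since $\Pr(|Z|>z)\le e^{-z^2/2}$,

$$\gamma\ge1-e^{-\kappa/(32k)}-\xi .\tag{6}$$

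### 5.2 The Value of an Unbounded Attack

Within a gadget, a *cluster* is a set of $2^\ell$ prefixes that end at the same group boundary and agree except in their last $\ell$ bits. Let $\mathcal E$ be the event that, in every cluster of every gadget, the empirical distribution function of the attached variables $R$ or $U$ is uniformly within $n^{-2}$ of the true one.

For $N$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation above $t$ by $2e^{-2Nt^2}$ (Massart, 1990). There are at most $2^{n+1}$ clusters and $2^\ell\ge n^6$. Hence $\Pr(\mathcal E^c)\le e^{-n}$.

**Lemma 7.** *On $\mathcal E$, for every gadget and each $b$, the maximum of $\Pr_q(g^b=1)$ over admissible $q$ is within $\xi$ of $\alpha_b$.*

*Proof.* Fix $q$ and condition on the bits before some group. Let $Y$ be the variable $R$ or $U$ reached at the end of this group, and let $Y_0$ have its true law. We claim that, for every monotone $h$ with values in $[0,1]$ and every constant $h_0$,

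$$|\mathbb E_qh(Y)-\mathbb E\,h(Y_0)|\le2p\ell\,\mathbb E|h(Y_0)-h_0|+2n^{-2}.\tag{7}$$

Condition further on all but the last $\ell$ bits of the group. The density of these bits relative to the uniform law lies in $[(1-p)^\ell,(1+p)^\ell]\subseteq[1-2p\ell,1+2p\ell]$. So the mean of $h(Y)$ differs from the cluster average of $h$ by at most $2p\ell$ times the cluster average of $|h-h_0|$. Both functions have total variation at most 1. On $\mathcal E$, their cluster averages are therefore within $n^{-2}$ of their true means. As $2p\ell\le1$, this proves (7).

The scores do not depend on the last group. Applying (7) to that group gives

$$|\Pr\nolimits_q(g^b=1)-\mathbb E_q\psi(S^b)|\le2p\ell+2n^{-2}.\tag{8}$$

For $b=1$, each summand of $S^1$ equals $+1$ with conditional probability at most $(1+p)/2$. Biasing every score bit toward its sign attains equality. Since $\psi$ is increasing, $\max_q\mathbb E_q\psi(S^1)=\alpha_1$.

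For $b=0$, let $\psi_j(z)$ be the mean of $\psi$ at $z$ plus a sum of $m-jd$ fair signs. Then $\psi_0(0)=\alpha_0$, $\psi_{m/d}=\psi$ and $\psi_{j-1}(z)=\mathbb E\,\psi_j(z+R)$. Each $\psi_j$ is increasing and $1/(2\sqrt m)$-Lipschitz, and $\mathbb E|R|\le\sqrt d$.

Apply (7) to group $j$ with $h=\psi_j(z+\cdot)$ and $h_0=\psi_j(z)$, where $z$ is the score before that group. Summing over $j$ gives

$$|\mathbb E_q\psi(S^0)-\alpha_0|\le\frac md\Big(p\ell\sqrt{d/m}+2n^{-2}\Big)\le\ell\sqrt{\kappa/d}+\frac2n\le\ell n^{-0.12}+\frac2n .$$

Together with (8), the total error is at most $\xi$. ∎

Define $\mu_0^b=b$ and $\mu_j^b=\alpha_b\mu_{j-1}^1+(1-\alpha_b)\mu_{j-1}^0$. Then $\mu_j^1-\mu_j^0=\gamma^j\in[0,1]$. Lemma 7 and induction on $j$ show that, on $\mathcal E$, every string $z$ of type $b$ with $j$ blocks remaining satisfies

$$|v^\star(z)-\mu_j^b|\le j\xi .\tag{9}$$

### 5.3 Concealing the Types

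Call a pair of random functions $(h^0,h^1)$ *$\rho$-concealed* if there is a randomized simulator, with access to a bit $b$, that has two properties against every adaptive querier.

1. For each fixed $b$, the interaction has the same law as an interaction with $h^b$.
2. The probability that the simulator reads $b$ is at most $\rho\,\mathbb EZ$. Here $Z$ counts the queries up to and including the first one that causes a read, or all queries if none does.

**Lemma 8.** *The pair $(g^0,g^1)$ is $n^{-0.1}$-concealed.*

*Proof.* The simulator draws variables only when they are needed and answers repeated queries from memory. On a new query $x$, it visits the first $m/d$ groups in order. Consider a group leading from a prefix $u$ to a prefix $u'$. If $R(u')$ is already defined, the simulator does nothing. Otherwise it draws the missing signs along the group and proceeds as follows.

- If $s(u)$ was undefined before this query, all $d$ signs are new. It sets $R(u')$ equal to the group's contribution to $S^1(x)$.
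- Otherwise it draws $R(u')$ independently, and we call $u'$ *exceptional*.

It then draws $U(x)$ and computes both labels. If they agree, it returns their common value. If not, it reads $b$ and returns $g^b(x)$.

Each new sign is fair given the past. Each new $R(u')$ is a sum of $d$ fair signs given everything drawn before its group was processed. Each new $U(x)$ is uniform given the past. The answers depend only on $(s,U)$ when $b=1$, and only on $(R,U)$ when $b=0$. This proves the first property.

Each query creates at most one exceptional prefix, because all groups after its first new boundary are entirely new. The two scores differ only through exceptional prefixes, each of which contributes at most $2d$ to the difference. At query $i$, therefore, $|S^1(x)-S^0(x)|\le2di$. Since $U(x)$ is fresh, the conditional probability of a read is at most $di/\sqrt m$.

For $Z_0=(\sqrt m/d)^{1/2}$, Markov's inequality gives

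$$\Pr(\text{read})\le\frac{dZ_0}{\sqrt m}\,\mathbb EZ+\Pr(Z>Z_0)\le2\Big(\frac d{\sqrt m}\Big)^{1/2}\mathbb EZ\le n^{-0.1}\,\mathbb EZ .\qquad∎$$

Let $f_j^b$ be the random payoff with $j$ blocks and initial type $b$. Thus $f_0^b=b$. Given $g^b$, the restrictions $f_j^b(x\,\cdot)$ to the different first blocks $x$ are independent copies of $f_{j-1}^{g^b(x)}$.

**Lemma 9.** *The pair $(f_j^0,f_j^1)$ is $n^{-j/10}$-concealed.*

*Proof.* For $j=0$, read $b$ at the first query. For $j\ge1$, keep an independent simulator for $(f_{j-1}^0,f_{j-1}^1)$ at each first block $x$, and route each query to the simulator at its first block. When that simulator first reads its bit, supply $g^b(x)$ from the simulator of Lemma 8.

For fixed $b$, Lemma 8 allows us to replace the gadget simulator by a function $g^b$ drawn in advance. Given that function, induction allows us to replace the other simulators one at a time. The answers thus have the correct law.

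For the second property, halt the whole interaction at the first attempt to read $b$. For the simulator at $x$, everything else acts as a querier until that simulator reads its own bit. It does so with probability at most $n^{-(j-1)/10}$ times the expected number of queries routed to it. Summing over $x$, the gadget simulator receives at most $n^{-(j-1)/10}\,\mathbb EZ$ requests in expectation. Lemma 8 completes the induction. ∎

**Proposition 10.** *For the random payoff of Section 5.1, every $Q$-query attack has expected shortfall at least*

$$\big(1-e^{-\kappa/(32k)}\big)^k-Qn^{-(k-1)/10}-n^{-0.08}.$$

*Proof.* Let $X$ be the first block of the attack's output, and let $g^1$ be the labeling at the root. Answer the queries using independent simulators from Lemma 9 for the last $k-1$ blocks, with bits $g^1(x)$.

Halt at the first attempt to read any of these bits. Summing the second property over the simulators shows that this happens with probability at most $Qn^{-(k-1)/10}$. The halted run is independent of $g^1$, and $\Pr(g^1(x)=1)=\alpha_0$ for every fixed $x$. Hence

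$$\Pr(g^1(X)=1)\le\alpha_0+Qn^{-(k-1)/10}.$$

By admissibility, the expected payoff of the attack is at most $\mathbb E\,v^\star(X)$. By (9), this is at most

$$\mu_{k-1}^0+\gamma^{k-1}\Pr(g^1(X)=1)+(k-1)\xi+e^{-n}\le\mu_k^0+Qn^{-(k-1)/10}+k\xi .$$

Equation (9) also gives $\mathbb EJ^\star\ge\mu_k^1-k\xi-e^{-n}$. By (6),

$$\mu_k^1-\mu_k^0=\gamma^k\ge\big(1-e^{-\kappa/(32k)}\big)^k-k\xi .$$

Finally, $3k\xi+e^{-n}\le n^{-0.08}$. ∎

### 5.4 The Threshold

*Proof of Theorem 6.* First let $\kappa\le n^{0.01}$, and take $k=\lfloor\Lambda/64\rfloor\le n^{0.01}$. If $k<2$, the claim is vacuous for $c\le1/128$. Otherwise, Proposition 10 and Lemma 13(b) give

$$Q\ge n^{(k-1)/10}\big(\epsilon^{1/32}-\epsilon-n^{-0.08}\big)\ge\tfrac14n^{(k-1)/10-1/32}\ge n^{\Lambda/640-1}.$$

The middle step uses $\epsilon\le0.52\,\epsilon^{1/32}$ and $\epsilon\ge1/n$.

For $\kappa>n^{0.01}$, a hidden string suffices. Draw $s\in\{-1,1\}^n$ uniformly, and let $f(x)=1$ exactly when $\sum_is_ix_i\ge pn/2$. By Hoeffding's inequality, $J^\star\ge1-e^{-\kappa/8}$, while $\Pr(f(x)=1)\le e^{-\kappa/8}$ for each fixed $x$.

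Run the attack with all answers equal to zero, and take a union bound over its queries and its output. This shows that its true expected payoff is at most $(Q+1)e^{-\kappa/8}$. Its expected shortfall is therefore at least

$$1-(Q+2)e^{-\kappa/8}.\tag{10}$$

Thus $Q\ge e^{\kappa/8}/2-2$. In this range $L\le\log n$ and $\Lambda=O(\kappa/\log n)$, which proves the claim. ∎

**Corollary 11.** *The following statements hold in the bit model.*

1. *If $p=O(n^{-1/2})$, then for each fixed $\epsilon$ there is an $\epsilon$-optimal attack with polynomial running time and polynomially many queries. The same holds for $p$-resetting with any sampleable $D$, and for $p$-tampering with any fixed $D$.*
2. *If $p\sqrt n\to\infty$, there are random Boolean payoffs with $\mathbb EJ^\star\to1$ on which every attack with polynomially many queries has expected payoff tending to 0.*
3. *If $p=n^{-1/2}$ and $1/n\le\epsilon\le\epsilon_0$, for an absolute constant $\epsilon_0>0$, then the query complexity of $\epsilon$-optimal attacks is $n^{\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))}$.*

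*Proof.* Part 1 follows from Theorem 5 and the budgets and response rules of Section 3.2. For part 2, use Proposition 10 with $k=\lfloor\sqrt\kappa\rfloor$ when $\kappa\le n^{0.01}$, and use (10) otherwise. The expected shortfall tends to 1, which gives both limits. Part 3 combines Theorems 5 and 6 at $\kappa=1$. ∎

Every Boolean payoff arises from a learner. Take any learner and change its prediction at one target point outside the support of $D$, so that it errs there exactly when $f=1$. Its risk under $D$ is unaffected.

For larger alphabets, a simpler construction matches Theorem 5 over the whole range of budgets. The proof is in Appendix B.

**Proposition 12.** *Consider $p$-tampering with $D$ uniform on $n^3$ symbols and $p=\kappa/n$, where $1\le\kappa\le n$. For large $n$ and $1/n\le\epsilon\le1/2$, the query complexity of $\epsilon$-optimal attacks lies between $\lfloor n^{cK-1}\rfloor$ and $n^{O(K)}$, for an absolute constant $c>0$.*

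## 6 Conclusion

We showed that the number of TMA iterations needed on the tree of training prefixes depends only on the attacker's Hellinger budget and the accuracy. Sampling the iterates recursively gives an attack that is nearly optimal for each individual learner. Together with the lower bound, this determines when limited black-box attackers are as strong as unbounded ones at fixed accuracy: on bits, exactly when $p=O(n^{-1/2})$.

Several limitations remain. At fixed accuracy, the exponent for bits is known only to lie between $\Omega(\kappa/\log\kappa)$ and $O(\kappa)$. Our lower bounds count queries and do not apply to attackers who can inspect the learner's code. Attackers who choose which examples to replace generally have a large budget, so Theorem 5 gives no polynomial bound for them. Finally, the constants in the exponent make NTMA impractical as stated.

## Appendix A. An Auxiliary Lemma

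**Lemma 13.** *Let $\kappa\ge1$ and $0<\epsilon\le1/2$.*

*(a) If $T\ge272K$, then $(136\kappa/T)^{T/2}\le\epsilon/2$.*

*(b) If $1\le k\le\Lambda/64$, then $(1-e^{-\kappa/(32k)})^k\ge\epsilon^{1/32}$.*

*Proof.* (a) Put $r=L/\kappa$. Since $\log(2+r)\le\sqrt{2+r}$,

$$\frac K\kappa=1+\frac r{\log(2+r)}\ge\frac{1+r}{\sqrt{2+r}}\ge\frac{\sqrt{2+r}}2 .$$

Hence $T/(136\kappa)\ge\sqrt{2+r}$. It follows that

$$(136\kappa/T)^{T/2}\le\exp\big(-\tfrac T4\log(2+r)\big)\le e^{-68L}\le\epsilon/2 .$$

(b) Put $r=\max\{L/\kappa,\kappa/L\}\ge1$ and $z=\kappa/(32k)$. The hypothesis gives

$$k\le\frac{\max\{\kappa,L\}}{32\log(2+r)} .$$

We must show that $kh\le L/32$, where

$$h=-\log(1-e^{-z})=\log\Big(1+\frac1{e^z-1}\Big).$$

If $L\ge\kappa$, then $1/z\le r$. So $h\le\log(1+1/z)\le\log(2+r)$, which suffices. If $\kappa\ge L$, then $z\ge\log(2+r)$. So $h\le1/r=L/\kappa$, and $k\le\kappa/32$ finishes the proof. ∎

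## Appendix B. Deferred Proof for Section 5

*Proof of Proposition 12.* The model has budget $2\kappa$ and $G\le n^3$, so Theorem 5 gives the upper bound.

For the lower bound, draw a uniformly random word of length $k\ge1$. Let $f(x)=1$ exactly when $x$ contains it as a subsequence. A fixed string contains at most $n^k$ of the $n^{3k}$ words. As in the proof of (10), a $Q$-query attack has expected payoff at most $(Q+1)n^{-2k}$.

An attacker that knows the word inserts its next symbol at each opportunity. Hence $J^\star\ge\Pr(\mathrm{Bin}(n,p)\ge k)$. By taking $c$ small, we may assume that $K$ exceeds a large constant.

- If $L\ge\kappa$, take $k=\lfloor\Lambda/64\rfloor=\Theta(K)$. Choose $k$ disjoint intervals of at least $n/(2k)$ positions each, and require an opportunity in every interval. Lemma 13(b) gives $J^\star\ge(1-e^{-\kappa/(2k)})^k\ge\epsilon^{1/32}$.
- If $L<\kappa$, take $k=\lfloor\kappa/2\rfloor=\Theta(K)$. The Chernoff bound gives $J^\star\ge1-e^{-\kappa/8}\ge3/4$.

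In both cases $J^\star-\epsilon\ge n^{-1/32}/4$. An $\epsilon$-optimal attack therefore has $Q+1\ge n^{2k-1/32}/4$, which proves the claim. ∎
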